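\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\conl}{\stackrel{L}{\rightarrow}}

\begin{document}

\title{A Short Proof of Asymptotic Normality for Estimators of Linear Diversity Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang and Grabchak that their estimator of a linear diversity index is asymptotically normal. That estimator and the plug-in estimator average the weights of the index against two waiting time distributions. Both distributions lie below a single geometric sequence whose sum is close to one, and this alone shows that the estimators differ by $\mathcal O(1/n)$ almost surely. A direct proof that the entropic basis determines every diversity index is also given.\\

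\noindent\textbf{keywords:} diversity indices; entropic basis; sampling without replacement; asymptotic normality.
\end{abstract}

\section{Introduction.}

A diversity index summarizes in one number how a population is spread over its species. Familiar examples are due to Shannon (1948), Simpson (1949), and R\'enyi (1961). Building on Zhang and Zhou (2010) and Zhang (2012), Zhang and Grabchak (2016) expressed such indices through one sequence of parameters, the entropic basis. For linear combinations of this basis with bounded weights, they constructed an estimator whose bias on a finite alphabet is exponentially small. Their main theorem states that this estimator is asymptotically normal.

Their proof, which follows Zhang (2013), compares the estimator with the plug-in estimator, and nearly all of the work lies in the comparison. It imports a termwise inequality from Zhang (2013), splits a series into three ranges, derives a second bound for atypical sample proportions, and controls those by Hoeffding's inequality. We know of no other proof that covers arbitrary bounded weights. For Shannon's entropy, Sch\"urmann (2015) identified the estimator with a closed expression in harmonic numbers, and Mesner (2025) proved normality of that expression even on some infinite alphabets, but this route relies on the particular weights $1/v$. The limit theorems for general indices in Grabchak and Zhang (2018) and Yu and Miao (2026) concern the plug-in estimator.

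We keep the reduction to the plug-in estimator and replace the comparison. The new one needs only that the probabilities in an urn experiment add up to one, together with the sum of a geometric series. Section \ref{sec: prelim} fixes notation. Section \ref{sec: basis}, which is not used later, proves the representation theorem of Zhang and Grabchak (2016). Section \ref{sec: estimation} contains the proof of their main theorem, and Section \ref{sec: Renyi} deduces their result for R\'enyi's entropy. Our three theorems are numbered as in the arXiv version of that paper. The proofs use only textbook facts.

\section{Preliminaries}\label{sec: prelim}

Consider a probability distribution $\mathbf p=\{p_k\}$ on a countable alphabet $\mathscr X=\{\ell_k\}$. Letters of probability zero are disregarded, and $K\le\infty$ denotes the number of remaining letters. By a diversity index we mean a function $\theta=\theta(\mathbf p)\in[-\infty,\infty]$ that is unchanged when the letters are relabeled. The following notions are from Zhang and Grabchak (2016).

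\begin{definition}
The entropic basis of $\mathbf p$ is the sequence
$$
\zeta_{1,v}=\sum_{k}p_k(1-p_k)^v,\qquad v=0,1,2,\dots.
$$
A diversity index is linear, with weights $\{w_v\}$, if it has the form
\begin{equation}\label{eq: linear}
\theta=\sum_{v=0}^\infty w_v\zeta_{1,v}.
\end{equation}
\end{definition}

For instance, the Gini-Simpson index is $\zeta_{1,1}$, while Shannon's entropy has $w_0=0$ and $w_v=1/v$ for $v\ge1$.

\section{Representation by the Entropic Basis}\label{sec: basis}

Zhang and Grabchak (2016) derive the next result from a uniqueness lemma of Zhang and Zhou (2010). One can instead recover the multiplicity of each probability directly.

\begin{theorem}\label{thm: basis}
Whether $K$ is finite or infinite, the value of every diversity index is determined by the entropic basis.
\end{theorem}

\begin{proof}
Fix $t\in(0,1]$ and put $Q_m(s)=[1-(s-t)^2]^m$. Expanding this polynomial in powers of $1-s$ shows that $\sum_k p_kQ_m(p_k)$ is a linear combination of $\zeta_{1,0},\dots,\zeta_{1,2m}$ whose coefficients depend only on $t$ and $m$. For $s\in[0,1]$ we have $0\le Q_m(s)\le1$ and $Q_m(s)\to1[s=t]$. By dominated convergence,
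$$
\lim_{m\to\infty}\sum_k p_kQ_m(p_k)=t\cdot\#\{k:p_k=t\}.
$$
Hence the basis determines how many letters have probability $t$, for every $t>0$. It therefore determines $\mathbf p$ up to relabeling.
\end{proof}

\begin{remark}
The idea here is classical. The $\zeta_{1,v}$ are the moments of the measure $\sum_kp_k\delta_{1-p_k}$, so Theorem \ref{thm: basis} is an instance of uniqueness in the Hausdorff moment problem. Up to normalization, $Q_m$ is the kernel in Landau's proof of the Weierstrass approximation theorem.
\end{remark}

\section{Normality for Linear Diversity Indices.}\label{sec: estimation}

Let $\theta$ be given by \eqref{eq: linear}. Our hypotheses are those of Zhang and Grabchak (2016):
\begin{enumerate}
\item $M:=\sup_{v\ge0}|w_v|<\infty$, and
\item $K<\infty$.
\end{enumerate}
Label the letters so that $p_1,\dots,p_K>0$. Let $X_1,X_2,\dots$ be independent draws from $\mathbf p$, let $x_k$ count the occurrences of $\ell_k$ among the first $n$ draws, and write $\hat p_k=x_k/n$. The estimator under study is
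\begin{equation}\label{eq: estimator}
\hat\theta_n^\sharp=w_0+\sum_{k:\,x_k>0}\hat p_k\sum_{v=1}^{n-x_k}w_v\prod_{j=1}^v\left(1-\frac{x_k-1}{n-j}\right).
\end{equation}
Set $f(0)=0$ and
$$
f(t)=t\sum_{v=0}^\infty w_v(1-t)^v,\qquad 0<t<2.
$$
The power series converges on this interval, so $f$ is smooth there. The index and its plug-in estimator are
$$
\theta=\sum_{k=1}^Kf(p_k)\qquad\mbox{and}\qquad\hat\theta_n=\sum_{k=1}^Kf(\hat p_k).
$$

To describe the limiting variance, let $\mathbf v=(p_1,\dots,p_{K-1})^\tau$, where $\tau$ denotes transposition, and let $\Sigma(\mathbf v)=\mathrm{diag}(\mathbf v)-\mathbf v\mathbf v^\tau$. Regarded as a function of $\mathbf v$, the index $\theta$ has gradient $g(\mathbf v)$ with entries $g_k=f'(p_k)-f'(p_K)$. Define $Y_i=f'(p_k)$ when $X_i=\ell_k$. Then
\begin{equation}\label{eq: variance}
\sigma^2:=g^\tau(\mathbf v)\Sigma(\mathbf v)g(\mathbf v)=\sum_{k<K}p_kg_k^2-\Big(\sum_{k<K}p_kg_k\Big)^2=\mathrm{Var}\big(Y_1-f'(p_K)\big)=\mathrm{Var}(Y_1).
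\end{equation}
The plug-in estimator is handled by the usual delta method, which we spell out for completeness.

\begin{proposition}\label{prop: plug in}
We have $\sqrt n(\hat\theta_n-\theta)\conl N(0,\sigma^2)$.
\end{proposition}

\begin{proof}
Since $\hat p_k-p_k=\mathcal O_p(n^{-1/2})$ and $f$ is differentiable at each $p_k$,
$$
\sqrt n(\hat\theta_n-\theta)=\sqrt n\sum_{k=1}^Kf'(p_k)(\hat p_k-p_k)+o_p(1)=\frac1{\sqrt n}\sum_{i=1}^n(Y_i-\mathrm EY_i)+o_p(1).
$$
Now apply the central limit theorem and \eqref{eq: variance}.
\end{proof}

The main theorem says that $\hat\theta_n^\sharp$ obeys the same limit law.

\begin{theorem}\label{thm: main}
Whenever $\sigma^2=g^\tau(\mathbf v)\Sigma(\mathbf v)g(\mathbf v)$ is positive,
$$
\sqrt n\,(\hat\theta_n^\sharp-\theta)/\sigma\conl N(0,1).
$$
\end{theorem}

In applications, $\sigma^2$ is estimated by
$$
\hat\sigma_n^2=\sum_{k:\,x_k>0}\hat p_kf'(\hat p_k)^2-\Big(\sum_{k:\,x_k>0}\hat p_kf'(\hat p_k)\Big)^2.
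$$
Almost surely every letter is eventually observed, and from then on \eqref{eq: variance}, applied to the sample proportions, shows that this is the variance estimator of Zhang and Grabchak (2016). It is consistent because $f'$ is continuous, so Slutsky's theorem yields a studentized version.

\begin{corollary}\label{cor: student}
Whenever $\sigma^2>0$, we have $\sqrt n\,(\hat\theta_n^\sharp-\theta)/\hat\sigma_n\conl N(0,1)$.
\end{corollary}

We need one lemma to prove Theorem \ref{thm: main}. Empty products equal $1$, as does $0^0$.

\begin{lemma}\label{lemma: urn}
For integers $2\le x\le n$ define
$$
a_v(x)=\frac xn\prod_{j=1}^v\left(1-\frac{x-1}{n-j}\right)\quad(0\le v\le n-x),\qquad
b_v(x)=\frac xn\left(1-\frac xn\right)^v\quad(v\ge0),
$$
and let $a_v(x)=0$ for $v>n-x$. Then
$$
\sum_{v=0}^\infty|a_v(x)-b_v(x)|\le\frac2{x-1}.
$$
\end{lemma}

\begin{proof}
Draw without replacement from an urn with $x$ black and $n-x$ white balls. For $0\le v\le n-x$, the probability that exactly $v$ white balls precede the first black one is
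$$
\frac{n-x}{n}\cdot\frac{n-x-1}{n-1}\cdots\frac{n-x-v+1}{n-v+1}\cdot\frac{x}{n-v}=a_v.
$$
Thus $\sum_va_v=1$, and clearly $\sum_vb_v=1$. Comparing factor by factor, both $a_v$ and $b_v$ are at most
$$
c_v=\frac xn\left(1-\frac{x-1}{n}\right)^v,\qquad\mbox{and}\qquad\sum_{v=0}^\infty c_v=\frac{x}{x-1}.
$$
Therefore
\[
\sum_v|a_v-b_v|\le\sum_v(c_v-a_v)+\sum_v(c_v-b_v)=\frac2{x-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}.]
Almost surely $x_k/n\to p_k>0$ for every $k$, so eventually all $x_k\ge2$. For such $n$, since $\sum_ka_0(x_k)=1$, the definitions of the two estimators read
$$
\hat\theta_n^\sharp=\sum_{k=1}^K\sum_{v=0}^\infty w_va_v(x_k)\qquad\mbox{and}\qquad\hat\theta_n=\sum_{k=1}^K\sum_{v=0}^\infty w_vb_v(x_k).
$$
Lemma \ref{lemma: urn} gives
\begin{equation}\label{eq: comparison}
|\hat\theta_n^\sharp-\hat\theta_n|\le\sum_{k=1}^K\frac{2M}{x_k-1},
\end{equation}
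which is $\mathcal O(1/n)$ almost surely. Hence $\sqrt n(\hat\theta_n^\sharp-\hat\theta_n)\to0$ almost surely, and the theorem follows from Proposition \ref{prop: plug in} and Slutsky's theorem.
\end{proof}

\begin{remark}
The sequences $\{a_v\}$ and $\{b_v\}$ are a negative hypergeometric and a geometric distribution. That the second approximates the first is well known, see {\it e.g.}, Ahlgren (2014), and reading diversity estimators as probabilities for subsampling without replacement is standard in ecology, see Hurlbert (1971). Bounding total variation through a one-sided comparison of densities is also a known device, developed systematically in D\"umbgen, Samworth, and Wellner (2021). Our contribution is to notice that the common majorant $\{c_v\}$ settles Theorem \ref{thm: main} for all weights at once.
\end{remark}

\begin{remark}
Inequality \eqref{eq: comparison} holds for every sample in which each letter appears at least twice. It improves the estimate $\hat\theta_n^\sharp-\hat\theta_n=o_p(n^{-1/2})$ of the original proof to the best possible order, since for the Gini-Simpson index $\hat\theta_n^\sharp-\hat\theta_n=\hat\theta_n/(n-1)$.
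\end{remark}

\begin{remark}
One more line removes the boundedness of the weights. Suppose only that \eqref{eq: linear} converges for every distribution with finite support. The uniform distributions, for which $\zeta_{1,v}=(1-1/K)^v$, force $\limsup_v|w_v|^{1/v}\le1$. So $f$ is still smooth on $(0,2)$ and Proposition \ref{prop: plug in} still holds. Almost surely, for all large $n$ and all $v$, we have $|a_v(x_k)-b_v(x_k)|\le c_v\le(1-p_k/2)^v$. H\"older's inequality and Lemma \ref{lemma: urn} then give
$$
\sum_v|w_v|\,|a_v(x_k)-b_v(x_k)|\le\Big(\sum_v|w_v|^3(1-p_k/2)^v\Big)^{1/3}\Big(\frac2{x_k-1}\Big)^{2/3}=\mathcal O(n^{-2/3}).
$$
This is $o(n^{-1/2})$, so Theorem \ref{thm: main} and Corollary \ref{cor: student} hold for every linear diversity index that is finite on finite alphabets.
\end{remark}

\section{Normality for R\'enyi's Entropy}\label{sec: Renyi}

We continue to assume $K<\infty$. For $r>0$ with $r\ne1$, R\'enyi's entropy is $H_r=(1-r)^{-1}\ln h_r$, where $h_r=\sum_kp_k^r$. By the binomial series, $h_r$ is the linear index with $f(t)=t^r$ and $w_v=\prod_{i=1}^v(1-r/i)$. These weights are bounded because $|1-r/i|\le1$ once $i\ge r/2$. Write $\hat h_r^\sharp(n)$ for the corresponding estimator \eqref{eq: estimator}. Put $\hat H_r^\sharp(n)=(1-r)^{-1}\ln\hat h_r^\sharp(n)$ when $\hat h_r^\sharp(n)>0$, and define it arbitrarily otherwise. The passage from $h_r$ to $H_r$ is the same as in Zhang and Grabchak (2016).

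\begin{theorem}\label{thm: Renyi}
If $\mathbf p$ is not uniform on its $K$ letters, then
$$
\sqrt n\left(\hat H_r^\sharp(n)-H_r\right)(1-r)h_r/\sigma\conl N(0,1).
$$
The same holds with $\hat h_r^\sharp(n)/\hat\sigma_n$ in place of $h_r/\sigma$.
\end{theorem}

\begin{proof}
The function $f'(t)=rt^{r-1}$ is strictly monotone, so $Y_1$ is not constant and $\sigma^2>0$ by \eqref{eq: variance}. Theorem \ref{thm: main} applies to $\hat h_r^\sharp(n)$, which in particular tends in probability to $h_r>0$. The first claim follows from the delta method for $t\mapsto(1-r)^{-1}\ln t$, whose derivative at $h_r$ is $1/[(1-r)h_r]$. The second follows from Slutsky's theorem.
\end{proof}

\end{document}
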